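# Closed Forms for Existential Parameterised Boolean Equation Systems over Arbitrary Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study existential parameterised Boolean equation systems (PBESs) whose data range over a linear order with finitely many unary predicates, and whose guards use only the order, equality and these predicates. The number of parameters and the alternation of fixed points are unrestricted. We show that every such system has a computable closed-form solution that is correct over all linear orders at once. The closed form is a finite disjunction of conditions saying that the intervals between the parameters contain certain finitely described, possibly infinite, patterns. We also show that, over each fixed order with at least two elements, deciding a parameterless predicate variable is EXPTIME-complete. The order need not be countable or computable, although the algorithm depends on it. The proofs combine a structure theorem for classes of countable orders with a finite reduced dependency space that need not be a bisimulation quotient.

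## 1 Introduction

A *parameterised Boolean equation system* (PBES) [13] defines predicates on data by nested least and greatest fixed points. It is *existential* if it has no universal quantifier. As an example, let $\mathcal E_1$ be the following system over a linear order:

$$
\begin{aligned}
\nu X(x,y)&=\exists z\;\; x<z<y\wedge X(x,z)\wedge X(z,y)\\
\nu Y(x,y)&=(\exists z\;\; x<z<y\wedge Y(x,z))\vee(\exists z\;\; x<z<y\wedge Y(z,y))
\end{aligned}
$$

Whatever the order, $X(x,y)$ holds iff the interval $(x,y)$ contains a copy of $\mathbb Q$. Likewise, $Y(x,y)$ holds iff the interval contains an infinite increasing or an infinite decreasing sequence.

Nagae and Sakai [17] solve an existential PBES by refining a partition of its dependency space until it is *feasible*, that is, a bisimulation. Related quotienting methods appear in [18]. The refinement can diverge even when the solution is trivial. Over $\mathbb N$ both predicates of $\mathcal E_1$ are empty, yet pairs at different distances are never bisimilar. Nagae and Sakai suggest weakening feasibility, and they note that their method depends on the form of a system rather than on the sets it defines.

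Several results are known for ordered data.

- With least fixed points only, existential PBESs are Datalog programs. Revesz [21] computes closed forms over the integers using gap-order constraints, and Toman and Chomicki [25] add congruences. Grohe and Schwandtner [12] prove that Datalog nonemptiness is EXPTIME-complete over every linear order with at least two elements.
- With one call per clause, the systems are register automata on words. Segoufin and Toruńczyk [23] study these over general linear orders with unary predicates.
- With both branching and fixed-point alternation, the systems correspond to constraint automata on infinite trees, and the integers are already difficult. Carapelle, Kartzow and Lohrey [3] prove decidability of branching-time logics over $\mathbb Z$. Demri and Quaas [10], building on [15], prove EXPTIME-completeness for the automata; see also [9]. Some classes of tree-like orders are treated in [2].

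In this paper we treat branching and alternation over *every* linear order with finitely many unary predicates. Guards may use the order, equality and the predicates, but no arithmetic. We prove two main results.

1. Each system has a computable closed form, like those given for $\mathcal E_1$, which is correct over all such orders simultaneously (Theorem 12).
2. Over each fixed order with at least two elements, deciding a parameterless predicate variable is EXPTIME-complete (Theorem 10). No effectiveness assumption on the order is needed.

We first show that, for these systems, any order can be replaced by a finite expression, which we call a scheme. A scheme gives a finite reduced dependency space. This space is generally not feasible, and we compensate with a regular condition on its proof trees. The longer proofs are in the appendices.

## 2 PBESs and Proof Trees

Fix a finite set $\Sigma$ of colours. A *word* is a linear order, possibly empty and of any cardinality, in which each element has one colour from $\Sigma$. Finitely many unary predicates and constants can be coded as colours. We write $u\sqsubseteq w$, and call $u$ a *subword* of $w$, if there is a colour-preserving order embedding of $u$ into $w$. For a linear order $J$, the sum $\sum_{j\in J}w_j$ is the concatenation of the $w_j$ along $J$. "Countable" includes finite.

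We take existential PBESs in the normal form of [17]. A system $\mathcal E$ is a sequence of equations

$$
\sigma_iX_i(\mathbf d)=\bigvee_k\exists\mathbf e\;\;\varphi_{ik}(\mathbf d,\mathbf e)\wedge X_{a_{ik1}}(\mathbf f_{ik1})\wedge\dots\wedge X_{a_{ikp_{ik}}}(\mathbf f_{ikp_{ik}}),
$$

where $\sigma_i\in\{\mu,\nu\}$ and $p_{ik}\ge0$. The guard $\varphi_{ik}$ is a Boolean combination of atoms $x<y$, $x=y$ and "$x$ has colour $s$". Each $\mathbf f_{ikj}$ is a tuple of variables from $\mathbf d,\mathbf e$. The *rank* of $X_i$ is the number of alternations in $\nu\sigma_1\cdots\sigma_i$. Such a system can be interpreted over any word. A *query* is a predicate variable without parameters.

A *proof tree* for a query $X$ over a word $w$ is a finite or infinite tree with the following properties.

- Each node is labelled by a clause $(i,k)$ and a valuation of its variables in $w$ that satisfies $\varphi_{ik}$. The root carries a clause of $X$.
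- Such a node has $p_{ik}$ children. The $j$-th carries a clause of $X_{a_{ikj}}$, and its parameters have the values of $\mathbf f_{ikj}$.
- On each infinite branch, the least rank that occurs infinitely often is even.

A proof tree is a winning strategy in the parity game on the dependency space. The characterisation of solutions by proof graphs [5], and of proof graphs by this game [17, Appendix B], therefore gives the following.

**Proposition 1** ([5, 17]). *A query holds over $w$ iff it has a proof tree over $w$.*

Embeddings preserve guards, and a proof tree uses only countably many values. This yields the next lemma.

**Lemma 2.** *If a query holds over $u$ and $u\sqsubseteq w$, then it holds over $w$. If it holds over $w$, then it holds over a countable subword of $w$.*

We use the following classical results. MSO stands for monadic second-order logic.

- **Composition** [24]. There are finitely many MSO types of quantifier rank $n$. If $u_j$ and $w_j$ have the same such type for all $j\in J$, then so do $\sum_ju_j$ and $\sum_jw_j$.
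- **Rabin's theorem** [19]. It is decidable whether an MSO sentence holds in all countable words.
- **Hausdorff's theorem** [22]. The countable *scattered* orders, those not containing $\mathbb Q$, are generated from the finite orders by finite sums, $\omega$-sums and reverse $\omega$-sums.
- **Tree automata** [16, 20]. An alternating parity tree automaton with $n$ states can be converted into a nondeterministic one with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ priorities. If it accepts a tree, then it accepts a *regular* tree, one with finitely many subtrees up to isomorphism.

## 3 Patterns and Schemes

For nonempty $B\subseteq\Sigma$, let $B^\eta$ be $\mathbb Q$ coloured by $B$ so that each colour is dense. Every countable word over $B$ embeds into it. Let $u^\omega=uuu\cdots$ and $u^{-\omega}=\cdots uuu$.

A *pattern* is a word built from the empty word $\varepsilon$, single letters and the words $B^\eta$ by concatenation, $(\cdot)^\omega$ and $(\cdot)^{-\omega}$. Patterns are given by finite terms. For a set $O$ of patterns, $\mathrm{Av}(O)$ is the class of countable words into which no member of $O$ embeds.

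We describe classes of words using seven classes of countable index orders.

| Index class | Members |
|---|---|
| $\mathrm{fin}$ | finite orders |
| $\omega$, $-\omega$ | suborders of $\mathbb N$, respectively their reverses |
| $\mathrm{wo}$, $-\mathrm{wo}$ | countable well-orders, respectively their reverses |
| $\mathrm{sc}$ | countable scattered orders |
| $\mathrm{all}$ | all countable orders |

**Definition 3.** *Schemes* are given by
$$S::=\varepsilon\mid s\mid S+S\mid S\cdot S\mid S^I,$$
where $s\in\Sigma$ and $I$ is an index class. A scheme denotes a class $[\![S]\!]$ of countable words. We put $[\![\varepsilon]\!]=\{\varepsilon\}$ and $[\![s]\!]=\{\varepsilon,s\}$, and interpret $+$ as union and $\cdot$ as concatenation. The *iteration* $S^I$ denotes the class of sums $\sum_{j\in J}w_j$ with $J\in I$ and all $w_j\in[\![S]\!]$.

Each class $[\![S]\!]$ is closed under subwords.

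**Lemma 4.**

*(a) Every set $U$ of patterns has a finite subset $O$ such that each member of $U$ has a subword in $O$.*

*(b) For a finite set $O$ of patterns and a scheme $S$, the classes $\mathrm{Av}(O)$ and $[\![S]\!]$ are effectively MSO-definable among countable words.*

The next theorem shows that these seven index classes suffice.

**Theorem 5.** *Every nonempty MSO-definable class of countable words that is closed under subwords is denoted by a scheme.*

For finite words this corresponds to the description of subword-closed languages by simple regular expressions [1]. Related expressions for ordinal-indexed words appear in [11]. Our proof uses the condensation method of [24, 4].

A scheme is *simple* if it contains no $+$ and no fin-iteration occurs inside another iteration. Let $S$ be simple, and let $\alpha$ range over its occurrences of iterations, with index classes $I_\alpha$. Given orders $\mathbf J=(J_\alpha)_\alpha$ with $J_\alpha\in I_\alpha$, we obtain a word $S[\mathbf J]\in[\![S]\!]$ by reading each letter as itself and each $\alpha$ as a $J_\alpha$-indexed sum of copies of its body.

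**Lemma 6.** *Every scheme denotes a finite union of classes of simple schemes. If $S$ is simple, then:*

*(a) every word in $[\![S]\!]$ embeds into some $S[\mathbf J]$;*

*(b) if all $J_\alpha$ are one-colour patterns, then $S[\mathbf J]$ embeds into a pattern belonging to $[\![S]\!]$.*

Appendix A proves these three statements.

## 4 Reduced Dependency Spaces

Fix a simple scheme $S$. An element of $S[\mathbf J]$ is specified by a *leaf*, meaning an occurrence of a letter in $S$, and a coordinate in $J_\alpha$ for each iteration $\alpha$ above that leaf. To compare two elements, we inspect their coordinates at common iterations, from the outermost inwards. The first difference decides. If there is none, the left-to-right order of the leaves decides.

An *$S$-type* of a tuple of variables assigns a leaf to each variable. For each $\alpha$, it also gives a total preorder on the variables whose leaves lie below $\alpha$. By the comparison rule, an $S$-type determines the truth of every guard.

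The *reduced dependency space* of $\mathcal E$ for $S$ is the following finite graph.

- Its $\vee$-vertices are the pairs $(i,\tau)$, where $\tau$ is an $S$-type of the parameters of $X_i$.
- Its $\wedge$-vertices are the triples $(i,k,\theta)$, where $\theta$ is an $S$-type of $\mathbf d,\mathbf e$ satisfying $\varphi_{ik}$.
- There is an edge $(i,\tau)\to(i,k,\theta)$ whenever $\theta$ restricts to $\tau$.
- The $j$-th edge from $(i,k,\theta)$ leads to $(a_{ikj},\tau')$, where $\tau'$ is the type that $\theta$ induces on $\mathbf f_{ikj}$.

A *symbolic tree* for a query is an unfolding from its $\vee$-vertex that chooses one edge at each occurrence of a $\vee$-vertex and follows all edges at $\wedge$-vertices. We keep only the $\wedge$-vertices as nodes, and we require the rank condition on infinite branches.

A symbolic tree need not come from a proof tree. It might, for example, demand an infinite descending sequence in $\mathbb N$. We now isolate the possible obstructions.

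A *frame* is a rooted tree of bounded branching with a finite linear order $B_v$, called a *bag*, at each node $v$. Along each edge, some elements of the two bags are identified by a partial order isomorphism. We add a least element $\bot$ and a greatest element $\top$ to every bag, and identify these along all edges.

Let $P$ be the set of elements after identification, ordered by the transitive closure of the bag orders. This is a partial order inducing the given order on each bag (Appendix B.1). A partial order *maps into* a linear order $J$ if there is a function $f$ to $J$ with $f(x)<f(y)$ whenever $x<y$. The frame maps into $J$ if $P\setminus\{\bot,\top\}$ does.

A symbolic tree has one frame for each $\alpha$. Its bags consist of the equivalence classes of the preorders for $\alpha$. The class of an argument is identified with the class of the corresponding parameter at the child.

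**Definition 7.** A *gap* of a frame is a triple $(v,a,b)$ with $a<b$ in $B_v$. A gap $(v',a',b')$ is *inside* it if $v'$ is $v$ or a descendant of $v$, and $a\le a'<b'\le b$. It is *deeper inside* if moreover $v'\ne v$.

A *funnel* is an infinite sequence of gaps $(v_n,a_n,b_n)$, each deeper inside the preceding one. It *rises* if $a_n<a_{n+1}$ infinitely often, and it *falls* if $b_{n+1}<b_n$ infinitely often.

A nonempty set $Z$ of gaps is *splitting* if deeper inside each of its members there is a gap $(v,a,b)$ with $(v,a,c),(v,c,b)\in Z$ for some $c\in B_v$.

A frame is *$I$-admissible* if it satisfies the condition in the table. The conditions for $-\omega$ and $-\mathrm{wo}$ are obtained by reversing the order.

| $I$ | Condition |
|---|---|
| $\mathrm{fin}$ | no funnel rises or falls |
| $\omega$ | no funnel falls, and no funnel with $b_0\ne\top$ rises |
| $\mathrm{wo}$ | no funnel falls |
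| $\mathrm{sc}$ | there is no splitting set |
| $\mathrm{all}$ | none |

A symbolic tree is *admissible* if, for every $\alpha$, its frame for $\alpha$ is $I_\alpha$-admissible.

The condition for $\omega$ comes from work on integer constraints [7, 15, 10]. So does the idea of using a necessary condition that is sufficient on regular objects.

**Lemma 8.** *A frame that maps into a member of $I$ is $I$-admissible. Conversely, a regular $I$-admissible frame maps into a one-colour pattern that belongs to $I$.*

**Theorem 9.** *For a query $X$ of $\mathcal E$ and a simple scheme $S$, the following are equivalent:*

1. *$X$ holds over some word in $[\![S]\!]$;*
2. *$X$ has an admissible symbolic tree;*
3. *$X$ holds over some pattern in $[\![S]\!]$.*

*They can be decided in time $2^{\mathrm{poly}(|\mathcal E|+|S|)}$.*

Appendix B proves both statements.

## 5 Construction of Closed Forms

We first apply these results to a single, arbitrary order.

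**Theorem 10.** *Let $L$ be any linear order with finitely many colours.*

*(a) A query holds over $L$ iff it holds over some pattern that embeds into $L$.*

*(b) The problem of deciding, given $\mathcal E$ and a query $X$, whether $X$ holds over $L$ is in EXPTIME. It is EXPTIME-complete if $L$ has at least two elements.*

**Proof.** Apply Lemma 4(a) to the set of patterns that do not embed into $L$, obtaining a finite set $O$. Every countable subword of $L$ belongs to $\mathrm{Av}(O)$, and every pattern in $\mathrm{Av}(O)$ embeds into $L$. By Lemma 4(b), Theorem 5 and Lemma 6,
$$\mathrm{Av}(O)=[\![S_1]\!]\cup\dots\cup[\![S_r]\!]$$
for simple schemes that depend only on $L$.

If $X$ holds over $L$, then by Lemma 2 it holds over a word in some $[\![S_j]\!]$. If it holds over a word in $[\![S_j]\!]$, then by Theorem 9 it holds over a pattern in $[\![S_j]\!]$. This pattern embeds into $L$, so $X$ holds over $L$.

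This proves (a). It also reduces the problem in (b) to Theorem 9 for the fixed schemes $S_1,\dots,S_r$. For hardness, Datalog nonemptiness is EXPTIME-hard over every linear order with at least two elements [12], and a Datalog program is a system with only $\mu$-equations. ∎

The schemes in this proof are not computed from $L$. The next theorem is uniform.

**Theorem 11.** *From $\mathcal E$ and a query $X$ one can compute a finite set $O$ of patterns such that, for every word $L$, the query holds over $L$ iff some member of $O$ embeds into $L$.*

**Proof.** We use a search in the style of Valk and Jantzen [26]. Enumerate finite sets $O$ of patterns together with finite, possibly empty, sets $\mathcal S$ of simple schemes, until the following hold:

1. $X$ holds over every $u\in O$.
2. For every $S\in\mathcal S$, the query $X$ holds over no word in $[\![S]\!]$.
3. $\mathrm{Av}(O)\subseteq\bigcup_{S\in\mathcal S}[\![S]\!]$.

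Condition 2 is decidable by Theorem 9. Condition 3 is decidable by Lemma 4(b) and Rabin's theorem. For condition 1, read the term for $u$ as a simple scheme, replacing $\{s_1,\dots,s_r\}^\eta$ by $(s_1\cdots s_r)^{\mathrm{all}}$. This scheme denotes exactly the subwords of $u$, so Lemma 2 and Theorem 9 apply.

Suppose the search stops. If a member of $O$ embeds into $L$, then $X$ holds over $L$ by condition 1. Conversely, if $X$ holds over $L$, then it holds over a countable subword. By conditions 2 and 3, that subword is not in $\mathrm{Av}(O)$.

It remains to show that the search stops. Apply Lemma 4(a) to the set of patterns over which $X$ holds, obtaining $O$. By Theorem 10(a), $X$ fails over every word in $\mathrm{Av}(O)$. By Theorem 5 and Lemma 6, this class is a finite, possibly empty, union of classes of simple schemes. These schemes and $O$ satisfy all three conditions. ∎

We now allow parameters. The *order type* $\tau$ of a tuple $\mathbf v$ records the colours of its components and the comparisons between them. If the tuple has $r$ distinct components, they cut the rest of $L$ into intervals $L_0,\dots,L_r$. A *gap condition* is a tuple $(\tau,u_0,\dots,u_r)$ in which the $u_j$ are patterns. It holds of $\mathbf v$ if $\mathbf v$ has order type $\tau$ and $u_j\sqsubseteq L_j$ for every $j$.

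**Theorem 12.** *From $\mathcal E$ and any predicate variable $X$ one can compute a finite set of gap conditions such that, for every word $L$ and tuple $\mathbf v$ in $L$, $X(\mathbf v)$ holds over $L$ iff one of these conditions holds of $\mathbf v$.*

**Proof.** Treat each order type $\tau$ separately. Add colours $\#_1,\dots,\#_r$ to mark the distinct components in increasing order. Modify the guards so that $\#_j$ behaves as the colour that $\tau$ prescribes for the $j$-th of them. Add a query
$$Y=\exists\mathbf d\;\;\psi(\mathbf d)\wedge X(\mathbf d),$$
where $\psi$ says that each component has its prescribed mark. For $\mathbf v$ of type $\tau$, $X(\mathbf v)$ holds over $L$ iff $Y$ holds over $L$ with $\mathbf v$ marked.

Compute the set of patterns for $Y$ from Theorem 11. Each contains all the marks, since $Y$ holds over it. Discard those in which a mark is repeated or the marks are out of order, as they embed into no marked word of this kind.

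In a remaining pattern, no mark occurs under an infinite power or in a word $B^\eta$. The pattern therefore has the form $u_0\#_1u_1\cdots\#_ru_r$. It embeds into the marked word iff $(\tau,u_0,\dots,u_r)$ holds of $\mathbf v$. ∎

**Corollary 13.** *Given predicate variables $X$ and $Y$ of equal arity, possibly from different systems, it is decidable whether $X$ is included in $Y$ over all words.*

**Proof.** Inclusion holds iff every gap condition $(\tau,u_0,\dots,u_r)$ of $X$ is matched by a condition $(\tau,u'_0,\dots,u'_r)$ of $Y$ with $u'_j\sqsubseteq u_j$ for all $j$. Sufficiency is immediate. For necessity, take a word and a tuple of type $\tau$ with $L_j=u_j$.

Finally, $u'\sqsubseteq u$ iff $\mathrm{Av}(\{u'\})\subseteq\mathrm{Av}(\{u\})$. This is decidable by Lemma 4(b) and Rabin's theorem. ∎

## 6 Examples and Limits

**Ordinals.** Let $X_0(x,y)$ be true, and put
$$\nu X_{n+1}(x,y)=\exists z\;\;x<z<y\wedge X_n(x,z)\wedge X_{n+1}(z,y).$$
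For $n\ge1$, the closed form of $X_n$ says that $(x,y)$ contains the ordinal $\omega^n$. In contrast, every well-ordered pattern is shorter than $\omega^\omega$. By Theorem 10(a), all uncoloured ordinals from $\omega^\omega$ upwards satisfy the same queries. These are decided using the single scheme $s^{\mathrm{wo}}$.

**Unary predicates.** Colour $\mathbb N$ by any infinite and co-infinite set, such as the even numbers or the halting set. In every such case, queries are decided using $(s\cdot t)^\omega$. For $\mathbb R$ with the integers coloured $t$, we can use
$$(s^{\mathrm{all}}\cdot t)^{-\omega}\cdot(s^{\mathrm{all}}\cdot t)^{\omega}.$$

**Limits.** A universal quantifier defines the successor relation of $(\mathbb N,<)$. Two-counter machines can then be simulated, so Theorem 10 fails for general PBESs.

It also fails for partial orders. Take the zigzag $x_0<x_1>x_2<x_3>\cdots$, colour $x_n$ by $n\bmod3$, and add a constant for $x_0$. Then $x_{n+1}$ is the unique element that is comparable with $x_n$ and has the next colour. Hence the successor relation is a guard.

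## 7 Conclusion

We have shown that existential PBESs with order and colour guards have computable closed forms that are valid over all linear orders. Over each fixed order, queries are decidable in exponential time. The reduced dependency spaces used here are always finite, and admissibility of proof trees takes the place of feasibility.

Our search for closed forms comes with no complexity bound, and we do not know how large the patterns must be. We also leave open whether the results extend to arbitrary coloured trees.

## A Proofs Related to Schemes

### A.1 Proof of Lemma 4

(a) The operations that build patterns are monotone for $\sqsubseteq$, and each argument embeds into the result. Hence a homeomorphic embedding between terms gives an embedding between their patterns. The terms are over a finite signature, so Kruskal's theorem [14] shows that $\sqsubseteq$ is a well-quasi-order on patterns. This is equivalent to (a).

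(b) We express "$u$ embeds into the set $Y$" by induction on $u$. Empty words, letters and concatenations are immediate.

- For nonempty $u$, the word $u^\omega$ embeds iff there is a nonempty $Z\subseteq Y$ such that each $z\in Z$ has some $z'>z$ in $Z$ with $u\sqsubseteq Y\cap[z,z')$. The case $u^{-\omega}$ is symmetric.
- The word $B^\eta$ embeds iff some $Z\subseteq Y$ with at least two points contains all colours of $B$ between any two of its points.

This defines $\mathrm{Av}(O)$.

For schemes, only iteration needs attention. Every countable order has a two-colouring in which no interval $[x,y]$ with $x<y$ is monochromatic. To obtain one, first alternate the colours within each nontrivial class of points at finite distance from each other. An interval $[x,y]$ with no adjacent pair has infinitely many points that are still uncoloured. There are countably many such intervals, so we can give each in turn two fresh points of different colours. Colour the remaining points arbitrarily.

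Applying this to the index order, we see that a decomposition into nonempty summands is coded by one set: the summands are the maximal intervals on which membership in the set is constant. We can then say that every summand belongs to $[\![S]\!]$ and that a set of representatives belongs to $I$. Each of the seven index classes is MSO-definable among countable orders. ∎

### A.2 Proof of Theorem 5

All words in this proof are countable. Let $\mathcal C$ be the given class, defined by a sentence of quantifier rank at most $n$, where $n\ge1$. The *value* $h(w)$ is the set of rank-$n$ types of subwords of $w$. There are finitely many values, and they have the following properties.

- **(H1)** If $u\sqsubseteq w$, then $h(u)\subseteq h(w)$.
- **(H2)** If $h(u_j)\subseteq h(w_j)$ for all $j\in J$, then $h(\sum_ju_j)\subseteq h(\sum_jw_j)$.
- **(H3)** If $h(u)\subseteq h(w)$ and $w\in\mathcal C$, then $u\in\mathcal C$.

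Property (H2) follows from composition, because a subword of a sum is a sum of subwords. Property (H3) holds because $u$ has the type of a subword of $w$.

By (H2), the value of a sum depends only on the values of its summands. We write $mm'$, $m^\omega$, $m^{-\omega}$ and $m^\eta$ for the resulting operations, the last being the $\mathbb Q$-indexed sum. By (H1), each result includes its arguments.

For a value $m$, put $\mathcal C_m=\{w:h(w)\subseteq m\}$. By (H3), $\mathcal C$ is a finite nonempty union of such classes. We prove by induction on $m$, ordered by inclusion, that $\mathcal C_m$ is denoted by a scheme.

**Basic classes.** Consider the following classes, each with a *bound*, where $e\subsetneq m$ is a value and $s\in\Sigma$.

| Class | $\{\varepsilon\}$ | $\{\varepsilon,s\}$ | $\mathcal C_e$ | $\mathcal C_e^{\omega}$ | $\mathcal C_e^{-\omega}$ |
|---|---|---|---|---|---|
| Bound | $h(\varepsilon)$ | $h(s)$ | $e$ | $e^\omega$ | $e^{-\omega}$ |

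The value of each member of a class is included in its bound. Call a class *basic* if its bound is included in $m$. There are finitely many basic classes, and each is denoted by a scheme, by induction. A *piece* is a word that belongs to a basic class whose bound equals its own value.

**Thin words.** Call $w\in\mathcal C_m$ *thin* if $h([x,y))\ne m$ for all $x<y$ in $w$. We claim that a nonempty thin word is a concatenation of at most four pieces.

Choose a position $x$ and consider the suffix starting at $x$. If it has a last position $y$, it is the possibly empty interval $[x,y)$ followed by a letter, and both are pieces.

Otherwise, apply Ramsey's theorem to a cofinal sequence. This gives a cofinal sequence $x<y_0<y_1<\cdots$ in which all intervals $[y_i,y_{i+1})$ have the same value $e\subsetneq m$. The suffix then consists of the piece $[x,y_0)$ and a piece of value $e^\omega$.

The prefix before $x$ is empty, or has the form $[y,x)$, or splits in the same way into a piece of value $e^{-\omega}$ and a piece $[y,x)$. This proves the claim.

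**Condensation.** Let $w\in\mathcal C_m$. Consider the equivalence relations on $w$ whose classes are thin intervals. Equality is one of them. The union of a chain of them is another, because thinness is a condition on pairs of points. By Zorn's lemma there is a maximal one. It gives a decomposition $w=\sum_{j\in J}w_j$ into nonempty thin words.

For $j<j'$, the union of the classes from $j$ to $j'$ is not thin, since otherwise we could merge them. Its value is therefore $m$. By choosing pairs of indices that span disjoint intervals, and using (H1) and (H2), we obtain:

- if $|J|\ge4$, then $mm=m$;
- if $J$ has an infinite increasing sequence, then $m^\omega=m$;
- if $J$ has an infinite decreasing sequence, then $m^{-\omega}=m$;
- if $J$ contains $\mathbb Q$, then $m^\eta=m$.

For the last item, note that $\mathbb Q$ with every point doubled embeds into $\mathbb Q$.

**The case $mm\ne m$.** Here $|J|\le3$, so every word in $\mathcal C_m$ is a concatenation of twelve pieces, some possibly empty. Thus $\mathcal C_m$ is the union of those products of twelve basic classes whose bounds multiply to a value included in $m$.

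**The case $mm=m$.** Let $S$ denote the union of the basic classes. If $m^\eta=m$, put $I=\mathrm{all}$. Otherwise choose $I$ from this table.

| | $m^{-\omega}=m$ | $m^{-\omega}\ne m$ |
|---|---|---|
| $m^\omega=m$ | $\mathrm{sc}$ | $\mathrm{wo}$ |
| $m^\omega\ne m$ | $-\mathrm{wo}$ | $\mathrm{fin}$ |

For each $w\in\mathcal C_m$, the order $J$ constructed above belongs to $I$. Every index class is closed under replacing points by finite orders, so $w\in[\![S^I]\!]$.

Conversely, $\mathcal C_m$ contains the basic classes and is closed under sums indexed by members of $I$. For fin this follows from $mm=m$. For $\pm\mathrm{wo}$ it follows by induction on countable ordinals, and for sc by Hausdorff's theorem. For all, embed the index order into $\mathbb Q$, pad with empty words, and apply (H2). Hence $\mathcal C_m=[\![S^I]\!]$. ∎

### A.3 Proof of Lemma 6

The body of an iteration is built by $+$, $\cdot$ and fin-iteration from schemes $A_1,\dots,A_r$, each of which is $\varepsilon$, a letter, or an iteration other than fin. Both the body and the product $A_1\cdots A_r$ include every $[\![A_i]\!]$. Both contain only finite concatenations of words from these classes. As index classes are closed under replacing points by finite orders, we may replace the body by this product. Doing so recursively, and distributing the remaining unions, gives a finite union of simple schemes.

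(a) Fix a decomposition witnessing $w\in[\![S]\!]$. Each iteration $\alpha$ is used in it with countably many index orders, and with only one if $I_\alpha=\mathrm{fin}$. These orders embed into a common $J_\alpha\in I_\alpha$. For the classes other than fin, take $\mathbb N$, a large countable ordinal, their reverses, an $\omega$-sum of the given scattered orders, or $\mathbb Q$, as appropriate. Induction on $S$ gives $w\sqsubseteq S[\mathbf J]$.

(b) Call two words equivalent if each embeds into the other. If $u$ and $J$ are patterns, the $J$-indexed sum of copies of $u$ is equivalent to a pattern, by induction on $J$. The only case that is not immediate is $J=\mathbb Q$ with $u$ nonempty. There the sum is equivalent to $B^\eta$, where $B$ is the set of colours of $u$.

By induction on $S$, the word $S[\mathbf J]$ is equivalent to a pattern. This pattern belongs to $[\![S]\!]$ by closure under subwords. ∎

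## B Proofs Related to Dependency Spaces

### B.1 Two properties of frames

The bags containing a given element form a connected part of the tree. Let $P_v$ be the set of elements occurring in the subtree at $v$. For a gap $g=(v,a,b)$, put
$$G(g)=\{x\in P_v:a\le x\le b\}.$$

**(F1)** *Let $x\in B_v$ and $y\in B_{v'}$ with $x\le y$. Let $v=v_0,\dots,v_r=v'$ be the simple path between these nodes. There are $z_i\in B_{v_{i-1}}\cap B_{v_i}$ with $x\le z_1\le\dots\le z_r\le y$, where the successive inequalities hold in $B_{v_0},\dots,B_{v_r}$.*

**Proof.** The definition of the transitive closure, together with connectedness, gives such a sequence along some walk from $v$ to $v'$. If the walk contains a detour $t,t',t$, then it enters and leaves $t'$ through elements common to the two bags. Both bags order these elements in the same way, so the detour can be removed, preserving any strict inequality. Repeating this leaves the simple path. ∎

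Taking $v=v'$ shows that there is no strict cycle and that $P$ induces the given order on each bag. Property (F1) also shows that the order on $P_v$ depends only on the subtree at $v$.

**(F2)** *Let $x\le y$ in $P_v$. There are finitely many gaps $g_1,\dots,g_r$, at nodes of the subtree at $v$ and with endpoints in $[x,y]$, with the following property. If every $G(g_i)$ maps into a linear order $K$, then $[x,y]\cap P_v$ maps into a finite sum of copies of $1+K$.*

Here $1+K$ is $K$ with a new least element.

**Proof.** Choose $n$ such that $x$ and $y$ occur at depth at most $n$ below $v$. Let $c_1,\dots,c_s$ list the elements of $[x,y]$ occurring at those depths, in an order extending $<$.

For each node $t$ at depth $n$ whose bag contains at least two of these elements, take the gap between the least and the greatest of them in $B_t$. Any unlisted $z\in[x,y]\cap P_v$ occurs only below a single node $t$ of depth $n$. By (F1), it lies in the set $G$ of the gap chosen at $t$.

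Put $f(z)=\max\{i:c_i\le z\}$. This function is weakly monotone, and $f(c_i)=i$. Suppose $z<z'$ and $f(z)=f(z')=i$. No listed element $c_j$ satisfies $z<c_j\le z'$, since that would give $j>i$. So $z'$ is unlisted. By (F1), either $z=c_i$, or $z$ and $z'$ lie below the same node of depth $n$.

Send $c_i$ to the least element of the $i$-th copy of $1+K$. Send each unlisted $z$ into the $f(z)$-th copy of $K$, using the map for its gap. This function preserves all strict inequalities. ∎

### B.2 Proof of Lemma 8

Suppose the frame maps into $J$. A falling funnel gives an infinite decreasing sequence in $J$. A rising funnel gives an infinite increasing sequence, which is bounded if $b_0\ne\top$. Repeatedly splitting the members of a splitting set gives points ordered like the dyadic rationals. This proves the first statement.

Now let the frame be regular and $I$-admissible. If $I=\mathrm{all}$, embed a linear extension of $P$ into $\mathbb Q$. By symmetry, it remains to treat sc, wo, fin and $\omega$. We decompose intervals into finitely many kinds of smaller parts, in the spirit of [6].

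Two gaps are *isomorphic* if an isomorphism between their subframes matches their endpoints. By regularity there are finitely many isomorphism classes. The *weight* of a gap is the number of classes represented inside it.

Fix a gap $g=(v,a,b)$. Call a gap inside $g$ *heavy* if an isomorphic copy of $g$ is inside it, and *light* otherwise. The gap $g$ is heavy, and light gaps have smaller weight than $g$.

Suppose a heavy gap has upper endpoint below $b$. Then so does a copy of $g$ inside it. This copy is deeper inside $g$, because a finite linear order has no nontrivial automorphism. Iterating the isomorphism gives a falling funnel starting at $g$. Similarly, a heavy gap with lower endpoint above $a$ gives a rising funnel starting at $g$.

**The case sc.** We first show that there are no heavy gaps $(v',a',b')$ and $(v'',a'',b'')$ with $b'\le a''$.

Suppose there are, and let $t$ be the lowest common ancestor of $v'$ and $v''$. By (F1) there are $a_1,c,b_1\in B_t$ with
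$$a\le a_1\le a',\qquad b'\le c\le a'',\qquad b''\le b_1\le b.$$
Both $(t,a_1,c)$ and $(t,c,b_1)$ are heavy. Moreover $b'<b$, so a copy of $g$ lies deeper inside $g$. It follows that the gaps having a copy of $g$ inside them form a splitting set, a contradiction.

Define scattered patterns by $K_0=\varepsilon$ and
$$K_n=(1+K_{n-1})^\omega\,(1+K_{n-1})^{-\omega}.$$
We prove by induction on $n$ that $G(g)$ maps into $K_n$ whenever $g$ has weight at most $n$. No gap has weight $0$.

Let $U$ consist of the $x\in G(g)$ that are at least the upper endpoint of some heavy gap, and let $D=G(g)\setminus U$. The set $U$ is upward closed in $G(g)$.

For $x\in D$, the gaps that (F2) gives for $[a,x]$ are light, by the definition of $D$. For $x\in U$, those for $[x,b]$ are light, by what we showed first. By induction and (F2), each of these intervals of $P_v$ maps into a finite sum of copies of $1+K_{n-1}$.

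Enumerate $D$ as $x_0,x_1,\dots$. The function $x\mapsto\min\{i:x\le x_i\}$ is weakly monotone on $D$, and its $i$-th fibre lies in $[a,x_i]$. Concatenating the maps of the fibres shows that $D$ maps into $(1+K_{n-1})^\omega$. Symmetrically, $U$ maps into $(1+K_{n-1})^{-\omega}$. Placing $D$ before $U$ completes the induction.

Apply the result to the gap between $\bot$ and $\top$ at the root, whose set $G$ is $P$.

**The case wo.** No funnel falls, so every heavy gap has upper endpoint $b$. In the preceding construction we thus have $U=\{b\}$. The same induction works with $K_n$ equal to $(1+K_{n-1})^\omega$ followed by one point. These patterns are well-ordered.

**The case fin.** We prove the following by induction on weight:

> If no funnel starting inside $g$ rises or falls, then the chains in $G(g)$ have bounded size.

Under this hypothesis, every heavy gap has endpoints $a$ and $b$. By induction, and since there are finitely many isomorphism classes, some $H\ge1$ bounds the chains in all light gaps. Let $\beta$ bound the sizes of bags, and let $p$ bound the branching.

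Take a finite chain $C\subseteq G(g)\setminus\{a,b\}$ with $|C|>\beta$. If $C\subseteq P_t$ and $t$ is deeper than the first occurrence of every element of $C$, then $C\subseteq B_t$, which is impossible. So there is a deepest node $t$ in the subtree at $v$ with $a,b\in B_t$ and $C\subseteq P_t$. Consider a child $t'$ of $t$.

- Suppose $a$ and $b$ are not both in $B_{t'}$. By (F1), $C\cap P_{t'}$ lies between the least and greatest elements of $B_{t'}\cap[a,b]$. So it has at most one point or lies in a light gap.
- Suppose both are in $B_{t'}$. Then some $y\in C$ is outside $P_{t'}$. By (F1), any elements of $C\cap P_{t'}$ below $y$ lie in the gap $(t',a,c)$, where $c$ is the greatest element of $B_{t'}$ below $y$. This gap is light because $c<b$. Symmetrically, those above $y$ lie in a light gap.

Hence $|C|\le\beta+2pH$, which proves the statement. Apply it to the root gap. Sending each element to the largest size of a chain ending at it maps $P$ into a finite order.

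**The case $\omega$.** Every gap whose upper endpoint is not $\top$ satisfies the hypothesis of the statement just proved, so its set $G$ maps into a finite order. By (F2), the interval $[\bot,x]$ then maps into a finite order for every $x\ne\top$. The largest size of a chain ending at $x$ is therefore finite. This function maps the frame into $\mathbb N$. ∎

### B.3 Proof of Theorem 9

**Admissible symbolic trees form a regular language.** For each frame, we recognise violations of admissibility by an alternating Büchi automaton.

The automaton first moves to some node and guesses a gap there. From then on, its state records two endpoints, each a parameter of the current predicate variable or one of $\bot,\top$. With current endpoints $a<b$, it may move to a child and choose new endpoints $a'<b'$, common to the two bags, such that $a\le a'$ and $b'\le b$. The label of the current node determines which moves are possible.

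By (F1), the passage from a gap to one deeper inside it can be interpolated by such moves. Thus a rising funnel exists iff some run increases the lower endpoint infinitely often. Falling funnels are recognised in the same way. A restriction such as $b_0\ne\top$ is imposed on the initial guess.

For splitting sets, the automaton may also choose $c$ in the current bag with $a<c<b$. It then continues in two copies, one making a move from $(a,c)$ and the other from $(c,b)$. A run is accepting if every path through it splits infinitely often. A splitting set gives such a run. Conversely, the halves created in an accepting run form a splitting set.

Dualise these automata, take their conjunction over all $\alpha$, and add the rank condition. This gives an alternating parity automaton with polynomially many states. Convert it into a nondeterministic automaton. Then take the product with the reduced dependency space, which checks the root and the agreement of adjacent labels.

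The product accepts exactly the admissible symbolic trees. It has size $2^{\mathrm{poly}(|\mathcal E|+|S|)}$ and polynomially many priorities. Its nonemptiness problem is a finite parity game, solvable in time $N^{O(d)}$ for size $N$ and $d$ priorities [8]. Hence condition 2 is decidable within the stated bound.

**$1\Rightarrow2$.** By Lemmas 2 and 6(a), $X$ has a proof tree over some $S[\mathbf J]$. Replace its valuations by their $S$-types. The result is a symbolic tree, and the coordinates at $\alpha$ map its frame for $\alpha$ into $J_\alpha$. By Lemma 8 it is admissible.

**$2\Rightarrow3$.** The language above is nonempty, so it contains a regular tree. The frames of this tree are regular. By Lemma 8, the frame for each $\alpha$ maps into a pattern $J_\alpha\in I_\alpha$.

At each node, assign to each variable the element of $S[\mathbf J]$ given by its leaf and its images under these maps. The maps preserve the order of every bag, so the valuation has the prescribed $S$-type and satisfies the guard. Arguments and the corresponding parameters receive equal values. We thus obtain a proof tree over $S[\mathbf J]$. By Lemmas 2 and 6(b), $X$ holds over a pattern in $[\![S]\!]$.

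**$3\Rightarrow1$.** This is immediate. ∎
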